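# On the Optimal Latent Dimension and Total Risk of Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bleistein & Guilloux (2024) bound the risk of a Neural Controlled Differential Equation (NCDE) trained on outcomes of an unknown Lipschitz controlled differential equation (CDE). Their bound requires a latent state as large as the true one, and its approximation term is not quantified. We determine the best guarantees possible in this setting. First, any Lipschitz CDE with $d$ input channels, however large its state, is within $O((d/m)^{3/2})$ of an NCDE with $m$ latent coordinates. An explicit example shows that no model carrying a continuous $m$-dimensional state does better. Accuracy $\epsilon$ thus costs $\Theta(d\epsilon^{-2/3})$ coordinates, against $\Theta(d/\epsilon)$ for a general Lipschitz functional of the path. Second, we find the minimax total risk, up to constants independent of the sample size $n$, the grid and both dimensions. The curse of dimensionality stops growing at latent dimension of order $\log n$, where the prediction error on fine grids is of order $(d/\log n)^{3/2}$. This is also the optimal generalization bound for Lipschitz-constrained NCDEs of unrestricted size.

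## 1 Introduction

A time series is often the visible trace of a continuous signal $x$ that drives a hidden system, and the quantity to predict is read from that system's final state. NCDEs (Kidger et al., 2020) imitate this mechanism. They solve $dz_t=\mathbf G(z_t)\,dx_t$ with a neural vector field $\mathbf G$ and return $\Phi^\top z_1$.

**Guarantees for NCDEs.** Bleistein & Guilloux (2024) assume that the outcome comes from a CDE in $\mathbb R^p$ with a Lipschitz vector field, driven by a Lipschitz path in $\mathbb R^d$. Their Theorem 4.1 bounds the generalization error by counting parameters. Their Theorem 5.4 bounds the total risk by adding a discretization bias and an approximation bias. The latter is the error of a network that approximates the true vector field on a ball of $\mathbb R^p$. These bounds deteriorate without limit as $p$ grows, although a hidden system such as a patient may have far more degrees of freedom than any model fitted to it.

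**Our setup.** We keep this model and ask three questions.

1. How many latent coordinates does an NCDE need when the true dimension is arbitrary?
2. What generalization bound holds without counting parameters?
3. What is the smallest total risk that any method can guarantee?

**Contribution.** We answer each question with matching upper and lower bounds. The upper bounds come from one geometric fact: the states reachable by a CDE have $\epsilon$-entropy $O(d\epsilon^{-2/3})$ in every dimension, although its inputs have entropy of order $d/\epsilon$. We prove this by applying Gronwall's lemma to Gaussian widths. The lower bounds come from a CDE that records its input at exactly this rate.

**Overview.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats the latent dimension and Section 5 the statistical rates. The appendix contains all proofs.

## 2 Related works

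**Generalization bounds.** Parameter-counting bounds are available for recurrent networks (Chen et al., 2020), neural ODEs (Marion, 2023) and NCDEs (Bleistein & Guilloux, 2024). Bounds based on series expansions (Fermanian et al., 2021; Hanson & Raginsky, 2024) need derivatives of all orders, so they do not cover Lipschitz vector fields.

**Approximation and model reduction.** The output of a CDE is Lipschitz in the path for the uniform norm. With the entropy estimates of Kolmogorov & Tikhomirov (1959), this gives the second row of Table 1, which is the best dimension-free guarantee we know of. Pan et al. (2024) compute the entropy of systems defined by a Lipschitz condition of this type, and Shirikyan (2008) bounds the entropy of an attainable set through that of the controls. Cuchiero et al. (2022) apply random projections to contractive discrete-time systems, with error bounds that grow with the original dimension.

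**Lower bounds.** Gusev et al. (2026) show that the areas enclosed between observations limit the accuracy of any predictor. The sampling term of Theorem 5.2 is this effect, and we claim no novelty for it. Schötz & Siebel (2024) give lower bounds for estimating an ODE whose state is observed. The exponent $2/(p+2)$ is the classical one for Lipschitz regression (Stone, 1982), and logarithmic rates are familiar in functional regression (Mas, 2012). What is new is the sharp dependence on dimension for CDEs.

**Borrowed tools.** Pairing a random projection with a Lipschitz extension goes back to Johnson & Lindenstrauss (1984). Gaussian comparison is used for compositions by Bartlett & Mendelson (2002). Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989).

| Source | State dimension | Sample size | Matching lower bounds |
|---|---|---|---|
| Bleistein & Guilloux (2024) | $p$ | grows with $p$ and the network size | no |
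| Lipschitz dependence on the path | $O(d/\epsilon)$ | $\exp O(d/\epsilon)$ | not for CDEs |
| **This article** | $\Theta(d\epsilon^{-2/3})$ | $\exp\Theta(d\epsilon^{-2/3})$ | yes |

Table 1: Cost of a small prediction error $\epsilon$ for a Lipschitz CDE of arbitrary dimension $p$, on a fine grid.

## 3 Learning a Controlled System

### 3.1 Controlled systems and NCDEs

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $B^d$ for the closed unit ball of $\mathbb R^d$.

**Assumption 1.** We have $d\ge2$, and the inputs belong to the set $\mathcal X$ of $1$-Lipschitz paths $x:[0,1]\to\mathbb R^d$ with $x_0\in B^d$.

**Definition 3.1.** Fix $\Lambda\ge1$. The class $\mathcal S_p(\Lambda)$ consists of the *systems* $S=(\mathbf G,\varphi,\Phi)$ in which $\mathbf G:\mathbb R^p\to\mathbb R^{p\times d}$ and $\varphi:\mathbb R^d\to\mathbb R^p$ are $\Lambda$-Lipschitz, $\Phi\in\mathbb R^p$, and $\|\mathbf G(0)\|_{\rm op},\|\varphi(0)\|,\|\Phi\|\le\Lambda$. The output of $S$ is
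$$f_S(x)=\Phi^\top z_1,\qquad dz_t=\mathbf G(z_t)\,dx_t,\qquad z_0=\varphi(x_0).$$
We call $S$ an *NCDE* if $\mathbf G$ and $\varphi$ are ReLU networks with affine last layer, of any width and depth.

Padding with zeros makes these classes increase with $p$. Their union is $\mathcal S_\infty(\Lambda)$. Unlike Bleistein & Guilloux (2024), we leave the architecture free and constrain Lipschitz constants rather than weight norms. We also ask that $\varphi$ be Lipschitz, since continuity alone allows no uniform rate. All our examples have $x_0=0$ and $\varphi=0$.

**Sampled inputs.** On a grid $D=\{0=t_0<\dots<t_K=1\}$ only $\mathbf x^D=(x_{t_k})_k$ is observed. The fill-forward prediction $f_S^D(x)=\Phi^\top z_1$ is computed from
$$z_{t_{k+1}}=z_{t_k}+\mathbf G(z_{t_k})(x_{t_{k+1}}-x_{t_k}).$$
We also allow $D=[0,1]$, in which case $f_S^D=f_S$. The *reachable set* $R_S^D$ is the set of terminal states $z_1$ as $x$ ranges over $\mathcal X$.

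Two quantities govern our bounds:
$$\rho_m=\Big(\frac dm\Big)^{3/2},\qquad V(D)=\sum_k(t_{k+1}-t_k)^2 .$$
The second is at most the mesh $|D|$. For functionals, $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. **All constants $c,C,C_1,\dots$ are positive and depend only on $\Lambda$.**

### 3.2 The statistical model

We observe $n$ independent copies of $(\mathbf x^D,y)$. Given a loss $\ell$, let $\mathcal R^D$ and $\mathcal R_n^D$ be the expected and empirical risks on sampled inputs, and $\mathcal R$ the expected risk on continuous inputs. The next assumption is used only for the total risk.

**Assumption 2.** We have $y=f^\star(x)+\zeta$, where $f^\star=f_S$ for some $S\in\mathcal S_p(\Lambda)$, $|\zeta|\le1$ and $\mathbb E[\zeta\mid x]=0$.

For the squared loss, the minimax total risk is
$$\mathfrak M(n,p,d,D)=\inf_{\hat f}\ \sup\ \mathbb E\big[\mathcal R^D(\hat f)-\mathcal R(f^\star)\big].$$
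The infimum is over all learning procedures, and the supremum is over all laws satisfying Assumptions 1 and 2.

## 4 A Sharp Bound on the Latent Dimension

Say that $F:\mathcal X\to\mathbb R$ has *memory $m$* if
$$F(x)=\Psi\big(E(x|_{[0,1/8]}),\,x|_{[1/8,1]}\big),$$
where $E$ takes values in $\mathbb R^m$ and is continuous for the uniform norm, and $\Psi$ is arbitrary. Every NCDE with $m$ latent coordinates has memory $m$, however large its weights (Lemma B.1 gives the continuity). Its fill-forward version has memory $m+d$ on every grid.

**Theorem 4.1.** *Let $m\ge d$ be an integer.*

*(i) For every $S\in\mathcal S_\infty(\Lambda)$ and every $D$, including $D=[0,1]$, there is an NCDE $S'\in\mathcal S_m(6\Lambda)$ with*
$$\|f_S^D-f_{S'}^D\|_\infty\le C\,(d/m)^{3/2}.$$

*(ii) There is $S\in\mathcal S_{7m}(1)$ such that every $F$ with memory $m$ satisfies*
$$\|f_S-F\|_\infty\ge c\,(d/m)^{3/2}.$$

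The true dimension does not appear in (i), and the Lipschitz bound grows only by a factor $6$. By (ii), neither larger weights nor another recurrent architecture can improve the rate. The upper bound rests on the following description of the reachable set.

**Proposition 4.2.** *For every $S\in\mathcal S_\infty(\Lambda)$, every $D$ and every real $\mu\ge d$, the set $R_S^D$ is a union of at most $e^{C_1\mu}$ cells, each of diameter at most $\rho_\mu$ and Gaussian width at most $C_1\rho_\mu\sqrt\mu$.*

**Outline of the proof.** We split the inputs into $e^{Cd/\delta}$ tubes of diameter $\delta$. Continuity of the flow shows that the image of a tube has diameter $O(\delta)$. We show that its Gaussian width is only $O(\delta\sqrt d)$, as if it were $d$-dimensional. It therefore splits into $\exp(Cd\delta^2/\epsilon^2)$ cells of diameter $\epsilon$, and the two counts balance at $\epsilon=\delta^{3/2}$. A random projection to $O(d/\delta)$ dimensions keeps the cells small and their centers apart. Kirszbraun's theorem then supplies the reduced vector field. For the lower bound, a CDE records two successive pieces of its input and outputs the distance between the records.

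**Remark 4.3.** Continuity of the flow alone cannot give this rate. Appendix B.4 exhibits a $1$-Lipschitz functional of the path for which memory $m$ forces an error $cd/m$. For $d=2$, the same happens for a CDE that is Lipschitz in the $\ell_1$ norm. The exponent $3/2$ thus depends on the Euclidean geometry of the latent space.

## 5 Sharp Bounds on the Risk

### 5.1 Generalization without counting parameters

**Theorem 5.1.** *Let $\log n\ge d$. Assume that $\ell(y,\cdot)$ is $1$-Lipschitz and that $|\ell(y,0)|\le1$ almost surely. For every grid and every law satisfying Assumption 1,*
$$\mathbb E\sup_{S}\big[\mathcal R^D(f_S^D)-\mathcal R_n^D(f_S^D)\big]\le C\Big(\frac d{\log n}\Big)^{3/2},$$
*where the supremum is over all NCDEs in $\mathcal S_\infty(\Lambda)$. If $V(D)\le c(d/\log n)^{3/2}$, then for the absolute loss and some law, the left side is at least $c(d/\log n)^{3/2}$.*

Lipschitz constants alone therefore guarantee generalization at every width, depth and latent dimension, but not at a polynomial rate.

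### 5.2 The minimax total risk

**Theorem 5.2.** *Let $d\le p\le\infty$, $n\ge1$ and $m=\min\{p,\ d+\lfloor\log n\rfloor\}$. For every grid $D$,*
$$c\Big[\Big(\frac dm\Big)^{3}n^{-\frac2{m+2}}+V(D)^2\Big]\ \le\ \mathfrak M(n,p,d,D)\ \le\ C\Big[\Big(\frac dm\Big)^{3}n^{-\frac2{m+2}}+V(D)^2\Big].$$
*The upper bound is attained by empirical risk minimization over a finite set of fill-forward NCDEs with at most $m$ latent coordinates.*

For $p\le\log n$ the first term is $(d/p)^3n^{-2/(p+2)}$, so the curse of dimensionality is driven by the hidden dimension, even with two input channels. For $p\ge\log n\ge d$ it is of order $(d/\log n)^3$ and no longer depends on $p$.

No choice of architecture can bring a valid total-risk bound below this level uniformly over the model. In the second regime, about $\log n$ latent coordinates and $(\log n/d)^{3/2}$ regular sampling times already achieve the optimal order.

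**Outline of the proof.** Both theorems follow from Theorem 4.1 and two matching estimates.

**Proposition 5.3.** *Let $m\ge d$ and $0<\eta\le\rho_m$. For every $D$ there is a set $\mathcal N\subset\mathcal S_m(\Lambda)$ of NCDEs with $\log|\mathcal N|\le(C\rho_m/\eta)^m$, such that $\min_{S'\in\mathcal N}\|f_S^D-f_{S'}^D\|_\infty\le C\eta$ for all $S\in\mathcal S_m(\Lambda)$.*

**Proposition 5.4.** *There is an absolute constant $c_0\in(0,1/272]$ with the following property. Let $m\ge d$ and $0<\gamma\le c_0\rho_m$. Then there are $N\ge(c_0\rho_m/\gamma)^m$ paths $x^{(i)}\in\mathcal X$, numbers $b_i\in[0,1]$ and systems $S_\omega\in\mathcal S_m(1)$ such that*
$$f_{S_\omega}(x^{(i)})=b_i+\gamma\,\omega_i\qquad\text{for all }\omega\in\{0,1\}^N\text{ and }i\le N.$$

## 6 Conclusion

In the worst case, approximating a Lipschitz CDE of unknown dimension to accuracy $\epsilon$ takes $\Theta(d\epsilon^{-2/3})$ latent coordinates, and learning it takes $\exp\Theta(d\epsilon^{-2/3})$ samples. A small latent state may still need a very large network, and our estimator is not computationally efficient. We have not tracked the dependence on $\Lambda$. The sharp exponents under bounds on higher derivatives of the vector field remain open.

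---

Appendix A gathers standard tools. Appendix B proves the results of Section 4, and Appendix C those of Section 5.

## A Mathematical background

### A.1 Extension, antipodes and covering

We use two classical theorems.

- **Kirszbraun.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.
- **Borsuk–Ulam.** A continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ takes the same value at two antipodal points.

An $\eta$-separated subset of a ball of radius $r$ in $\mathbb R^a$ has at most $(1+2r/\eta)^a$ points. The next lemma is the Kolmogorov–Tikhomirov estimate with explicit dimensions.

**Lemma A.1.** *Let $0<\eta\le r$. The $\kappa$-Lipschitz maps from a ball of radius $r$ in $\mathbb R^a$ to $MB^b$ can be split into classes of uniform diameter at most $4\kappa\eta$, with*
$$\log(\text{number of classes})\le b\log\big(3+2M/(\kappa\eta)\big)+3b\,(3r/\eta)^a .$$

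*Proof.* Take a maximal $\eta$-separated subset of the ball. It has at most $(3r/\eta)^a$ points. Joining points at distance at most $2\eta$ gives a connected graph, because the ball is connected.

Classify maps by their values at these points, rounded to a fixed maximal $\kappa\eta$-separated subset of $\mathbb R^b$. Two maps in a class differ by at most $4\kappa\eta$. At the root of a spanning tree there are at most $(3+2M/(\kappa\eta))^b$ possible rounded values. Adjacent rounded values differ by at most $4\kappa\eta$, so each further vertex allows at most $9^b$ values. ∎

### A.2 Gaussian width

For a bounded set $T$ and a standard Gaussian vector $g$, let $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. The width is translation invariant, and $w(B^d)\le\sqrt d$. We use three facts (Boucheron et al., 2013, Chapters 5 and 13).

- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. In particular, a $\kappa$-Lipschitz map multiplies widths by at most $\kappa$.
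- **Sudakov.** $T$ can be split into at most $\exp(Cw(T)^2/\eta^2)$ sets of diameter at most $\eta$.
- **Concentration.** An $r$-Lipschitz function of $g$ exceeds its mean by more than $rt$ with probability at most $e^{-t^2/2}$.

**Lemma A.2.** *Let $\mathbf G$ be $\Lambda$-Lipschitz, and let $Q$ lie within distance $r$ of a point $\bar z$. The set*
$$T(Q,\bar z)=\{(\mathbf G(z)-\mathbf G(\bar z))u:\ z\in Q,\ u\in B^d\}$$
*lies in $\Lambda rB^p$ and has width at most $\sqrt2\,\Lambda\,(w(Q)+r\sqrt d)$.*

*Proof.* The inclusion is immediate. The images of $(z,u)$ and $(z',u')$ are at distance at most $\Lambda\|z-z'\|+\Lambda r\|u-u'\|$. Apply Sudakov–Fernique with the process $\sqrt2\Lambda(\langle g,z\rangle+r\langle g',u\rangle)$, where $g'$ is independent of $g$. ∎

**Lemma A.3.** *Let $\Gamma$ be a $k\times p$ standard Gaussian matrix. Fix a set $T\subset rB^p$, a matrix $M$ and a vector $v$. Each of the following inequalities fails with probability at most $e^{-k/4}$:*
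$$\sup_{u\in T}\|\Gamma u\|\le w(T)+2r\sqrt k,\qquad\|\Gamma M\|\le2\sqrt k\,\|M\|,\qquad\|\Gamma v\|\ge\tfrac12\sqrt k\,\|v\|.$$

*Proof.* For $u,u'\in T$ and unit vectors $y,y'$,
$$\|yu^\top-y'u'^\top\|^2=\|u-u'\|^2+\langle u,u'\rangle\|y-y'\|^2\le\|u-u'\|^2+r^2\|y-y'\|^2 .$$
Sudakov–Fernique gives $\mathbb E\sup_T\|\Gamma u\|\le w(T)+r\sqrt k$, which is Chevet's inequality. Also $\mathbb E\|\Gamma M\|\le\sqrt k\|M\|$. Concentration proves the first two claims. The third is the Chernoff bound $\mathbb P(\chi_k^2\le k/4)\le(e^{3/4}/4)^{k/2}$. ∎

### A.3 Stability of CDEs

Let $\underline s=\max(D\cap[0,s])$. The CDE and the fill-forward recursion are both described by
$$z_t=\varphi(x_0)+\int_0^t\mathbf G(z_{\underline s})\,\dot x_s\,ds.\tag{1}$$
Every $z_t$ lies in $R_S^D$, because a path frozen after time $t$ remains in $\mathcal X$.

We use Gronwall's lemma in the following form. If $\phi\ge0$ is bounded and measurable, and $\phi(t)\le a+b\int_0^t\phi(\underline s)\,ds$ for all $t$, then $\phi(t)\le ae^{bt}$. This is the usual lemma applied to $\sup_{s\le t}\phi(s)$.

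**Lemma A.4.** *Let $S\in\mathcal S_p(\Lambda)$.*

*(a) On $R_S^D$ we have $\|z\|\le C$ and $\|\mathbf G(z)\|_{\rm op}\le C$. Solutions of (1) are $C$-Lipschitz in time.*

*(b) For every grid, $\|f_S^D-f_S\|_\infty\le CV(D)$.*

*(c) Let $S'\in\mathcal S_m(\Lambda')$ and let $\Pi:\mathbb R^p\to\mathbb R^m$ be linear. Suppose that $\|\varphi'-\Pi\varphi\|\le\eta$ on $B^d$ and $\|\mathbf G'(\Pi z)-\Pi\mathbf G(z)\|_{\rm op}\le\eta$ on $R_S^D$. Then $\|z_1'-\Pi z_1\|\le2e^{\Lambda'}\eta$ for every input.*

*(d) For every $\eta>0$ there is an NCDE $S'\in\mathcal S_p(\Lambda)$ with $\|f_S^D-f_{S'}^D\|_\infty\le\eta$ for all $D$.*

*Proof.* For (a), apply Gronwall's lemma to $\|z_t\|\le3\Lambda+\Lambda\int_0^t\|z_{\underline s}\|ds$.

For (b), let $\phi$ be the distance between the sampled and continuous solutions. By (a), $\phi(t)\le C\int_0^1(s-\underline s)ds+\Lambda\int_0^t\phi(s)ds$. The first integral equals $V(D)/2$.

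For (c), the function $\phi(t)=\|z_t'-\Pi z_t\|$ satisfies $\phi(t)\le2\eta+\Lambda'\int_0^t\phi(\underline s)ds$.

For (d), take a centered cube containing the ball of (a). Multiply $\mathbf G$ by a factor slightly below $1$, mollify it, and interpolate the result affinely on a fine regular triangulation of the cube. Interpolants of a smooth map converge uniformly together with their gradients. We thus obtain piecewise affine maps that satisfy the bounds of Definition 3.1 and are arbitrarily close to $\mathbf G$ on the cube.

Compose such a map with the projection onto the cube. The result is continuous and has finitely many affine pieces, so it is a ReLU network (Arora et al., 2018, Theorem 2.1). Treat $\varphi$ in the same way and apply (c). ∎

## B Proof of the latent dimension bound

### B.1 Proof of Proposition 4.2

**Lemma B.1.** *Let $S\in\mathcal S_\infty(\Lambda)$, and let $\mathcal T\subset\mathcal X$ have uniform diameter at most $\delta$. For every $D$ and $t$, the set $Z_t=\{z_t(x):x\in\mathcal T\}$ satisfies*
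$$\operatorname{diam}Z_t\le C\delta,\qquad w(Z_t)\le C\delta\sqrt d .$$

*Proof.* Fix $\bar x\in\mathcal T$ with solution $\bar z$. Put $\bar{\mathbf G}_s=\mathbf G(\bar z_{\underline s})$ and $\xi=x-\bar x$. By (1),
$$z_t-\bar z_t=\big(\varphi(x_0)-\varphi(\bar x_0)\big)+\int_0^t\bar{\mathbf G}_s\,d\xi_s+\int_0^t\big(\mathbf G(z_{\underline s})-\bar{\mathbf G}_s\big)\dot x_s\,ds.\tag{2}$$

The path $\bar{\mathbf G}$ does not depend on $x$. It is right-continuous, and by Lemma A.4(a) its total variation in Frobenius norm is at most $C$. Write $d\bar{\mathbf G}_s=U_s\,\nu(ds)$, where $\|U_s\|=1$ and $\nu$ is a positive measure of mass at most $C$. Since $\|\xi_s\|\le\delta$, integration by parts gives, for every vector $g$,
$$\sup_{x\in\mathcal T}\Big\langle g,\int_0^t\bar{\mathbf G}_s\,d\xi_s\Big\rangle\le\delta\Big(\|\bar{\mathbf G}_t^\top g\|+\|\bar{\mathbf G}_0^\top g\|+\int\|U_s^\top g\|\,\nu(ds)\Big).\tag{3}$$

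*Diameter.* For a unit vector $g$, the right side of (3) is at most $C\delta$. Hence $\|z_t-\bar z_t\|\le C\delta+\Lambda\int_0^t\|z_{\underline s}-\bar z_{\underline s}\|ds$. Gronwall's lemma gives the first claim.

*Width.* Now let $g$ be standard Gaussian. Pair (2) with $g$, take the supremum over $x$ in each term, and take expectations.

- The first term is a $\Lambda$-Lipschitz function of $x_0\in\bar x_0+\delta B^d$. It contributes at most $\Lambda\delta\sqrt d$.
- The second contributes at most $C\delta\sqrt d$ by (3), because $\mathbb E\|M^\top g\|\le\|M\|$ and $\|\bar{\mathbf G}_t\|\le C\sqrt d$.
- The integrand of the third belongs to $T(Z_{\underline s},\bar z_{\underline s})$. Move the supremum inside the integral, then use Lemma A.2 and the diameter bound.

This yields
$$w(Z_t)\le C\delta\sqrt d+\sqrt2\,\Lambda\int_0^tw(Z_{\underline s})\,ds.$$
The function $t\mapsto w(Z_t)$ is continuous by Lemma A.4(a), so Gronwall's lemma concludes. ∎

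Take $\delta=d/\mu\le1$, so that $\delta\sqrt d=\rho_\mu\sqrt\mu$. Lemma A.1, with $a=1$, $b=d$ and $\eta=\delta/4$, splits $\mathcal X$ into at most $e^{C\mu}$ sets of diameter at most $\delta$. By Lemma B.1, the terminal states of each set have width at most $C\rho_\mu\sqrt\mu$. Sudakov's inequality splits them into at most $e^{C\mu}$ cells of diameter at most $\rho_\mu$. The cells inherit the width bound. ∎

### B.2 Proof of Theorem 4.1(i)

Let $S\in\mathcal S_p(\Lambda)$, $k=m-1$ and $\mu=k/(5C_2)$, where $C_2\ge1$ is fixed below. If $\mu<d$, then $\rho_m\ge c$ and the zero system suffices. Assume therefore that $d\le\mu\le k$, and put $\rho=\rho_\mu\le C\rho_m$.

**The projection.** Choose a point $z_Q$ in each cell $Q$ of Proposition 4.2. Let $Z$ consist of these points and $0$. Let $A$ be a maximal $\rho$-separated subset of $B^d$ containing $0$, so that $|A|\le(3/\rho)^d\le e^{3\mu}$. With $\Gamma$ as in Lemma A.3, define
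$$\Pi z=\big(\Gamma z/\sqrt k,\ \Phi^\top z/\Lambda\big)\in\mathbb R^m .$$
We require the following three properties.

1. $\|\Pi(z-z')\|\ge\frac12\|z-z'\|$ for all $z,z'\in Z$.
2. $\|\Pi M\|\le3\|M\|$ for $M=\mathbf G(z)-\mathbf G(z')$ with $z,z'\in Z$, for $M=\varphi(a)-\varphi(a')$ with $a,a'\in A$, and for $M=\varphi(0)$.
3. $\sup_{v\in T}\|\Pi v\|\le3\sup_{v\in T}\|v\|+w(T)/\sqrt k$ whenever $T$ is one of
$$Q-z_Q,\qquad T(Q,z_Q),\qquad\varphi(a+\rho B^d)-\varphi(a),\qquad\mathbf G(0)B^d,$$
where $Q$ is a cell and $a\in A$.

These are at most $e^{C_2\mu}$ inequalities, for a constant $C_2$ determined by $C_1$. By Lemma A.3 each fails with probability at most $e^{-k/4}$. Since $C_2\mu=k/5$, some $\Gamma$ satisfies all of them.

The first three kinds of sets in property 3 have radius at most $\Lambda\rho$ and width at most $C\rho\sqrt\mu$, by Proposition 4.2 and Lemma A.2. Their images therefore lie in $C\rho B^m$. The last set gives $\|\Pi\mathbf G(0)\|_{\rm op}\le4\Lambda$.

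**The reduced system.** By properties 1 and 2, the map $\Pi z\mapsto\Pi\mathbf G(z)$ is well defined and $6\Lambda$-Lipschitz on $\Pi Z$. Let $\mathbf G'$ be a Kirszbraun extension. Likewise, let $\varphi'$ be a $3\Lambda$-Lipschitz extension of $\Pi\varphi|_A$. Put $\Phi'=(0,\dots,0,\Lambda)$, so that $\Phi'^\top\Pi=\Phi^\top$. Then $S'=(\mathbf G',\varphi',\Phi')$ belongs to $\mathcal S_m(6\Lambda)$.

For $z$ in a cell $Q$,
$$\|\mathbf G'(\Pi z)-\Pi\mathbf G(z)\|_{\rm op}\le6\Lambda\|\Pi(z-z_Q)\|+\|\Pi(\mathbf G(z)-\mathbf G(z_Q))\|_{\rm op}\le C\rho .$$
For $v\in B^d$, choose $a\in A$ within distance $\rho$. Then
$$\|\varphi'(v)-\Pi\varphi(v)\|\le3\Lambda\rho+\|\Pi(\varphi(v)-\varphi(a))\|\le C\rho .$$
Lemma A.4(c) gives $\|f_S^D-f_{S'}^D\|_\infty\le C\rho$. Lemma A.4(d) replaces $S'$ by an NCDE. ∎

### B.3 A CDE that records its input

Fix an integer $J\ge1$ and put $h=1/(16J)$. Write inputs as $x=(x^1,x')$, where $x'=(x^2,\dots,x^d)$. Let $\pi$ be the projection onto $hB^{d-1}$, and define
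$$\psi_j(\tau)=\big(h-|\tau-(2j-1)h|\big)_+,\qquad\chi(\tau)=\min\{\tfrac18,\ \tfrac12(\tfrac38-\tau)_+\}.$$
The *recorder* has state $(\tau,u,r_1,\dots,r_J)$, with $\tau\in\mathbb R$ and $u,r_j\in\mathbb R^{d-1}$. It starts at $0$ and follows
$$d\tau=dx^1,\qquad du=\operatorname{diag}\big(\chi(\tau),\tfrac18,\dots,\tfrac18\big)\,dx',\qquad dr_j=\frac{\psi_j(\tau)\,\pi(u)}{4h}\,dx^1.\tag{4}$$

**Lipschitz constant.** The supports of $\psi_1,\dots,\psi_J$ have disjoint interiors and lie in $[0,\frac18]$. Both $(\psi_j)_j$ and $\pi$ are $1$-Lipschitz and bounded by $h$ in Euclidean norm. The last block of (4) therefore changes by at most $(|\Delta\tau|+\|\Delta u\|)/4$, so it is $8^{-1/2}$-Lipschitz. The function $\chi$ is $\frac12$-Lipschitz. Hence the vector field has squared Lipschitz constant at most $\frac18+\frac14=\frac38$. Its operator norm at $0$ is $1$.

**Writing a word.** Let $a=(a_1,\dots,a_J)\in(B^{d-1})^J$. Starting from $x_0=0$, make three straight moves for each $j=1,\dots,J$ in turn:

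1. move $x'$ from $0$ to $ha_j$ in time $h$;
2. increase $x^1$ by $2h$ in time $2h$;
3. move $x'$ back to $0$ in time $h$.

This path is $1$-Lipschitz and lasts $\frac14$. Throughout it, $\tau\le\frac18$ and $u=x'/8$. Since $\int\psi_j=h^2$, the state at time $\frac14$ is
$$(\tau,u,r)=\big(\tfrac18,\ 0,\ h^2a/32\big).\tag{5}$$
The record $r$ does not change afterwards, as long as $\tau\ge\frac18$.

### B.4 Proof of Theorem 4.1(ii) and Remark 4.3

**The system.** Let $I=\lceil2m/(d-1)\rceil\le5m/d$ and $J=2I$. Split the record into halves, $r=(r',r'')$. Add an output coordinate $o$, started at $0$, with
$$do=\tfrac12\|r'-r''\|\,dx^1 .$$
The squared Lipschitz constant is at most $\frac38+\frac12$, and the dimension is $d+2I(d-1)+1\le7m$. Reading out $o$ defines $S\in\mathcal S_{7m}(1)$.

For $a,b\in(B^{d-1})^I$ and $\theta\in\{0,1\}$, let $x^{a,b,\theta}$ write the word $(a,b)$ and then increase $x^1$ by $\theta/2$. By (5),
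$$f_S(x^{a,b,1})-f_S(x^{a,b,0})=h^2\|a-b\|/128.\tag{6}$$
On $[0,\frac18]$ this path depends only on $a$, and does so continuously. On $[\frac18,1]$ it depends only on $(b,\theta)$.

**Two words with the same memory.** Let $N=I(d-1)\ge2m$. Identify the unit sphere of $\mathbb R^{m+1}$ with the polynomials $P$ of degree at most $m$ whose coefficient vector has norm $1$. The $(m+1)$-th smallest of $|P(1)|,\dots,|P(N)|$ is positive and continuous in $P$, so it is at least some $\kappa>0$ on the sphere.

Define $a(P)\in(B^{d-1})^I\subset\mathbb R^N$ by clipping each $P(i)/\kappa$ to $[-1,1]$ and dividing by $\sqrt{d-1}$. This map is odd and continuous. At least $N-m\ge N/2$ entries reach the clipping level, so $\|a(P)\|^2\ge I/2$.

Let $F$ have memory $m$, with encoder $E$. By Borsuk–Ulam, there is $a=a(P)$ such that $E$ takes the same value on the paths writing $a$ and $-a$. Hence $F(x^{a,a,\theta})=F(x^{-a,a,\theta})$ for both values of $\theta$.

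**Conclusion.** The alternating sum
$$F(x^{-a,a,1})-F(x^{-a,a,0})-F(x^{a,a,1})+F(x^{a,a,0})$$
is zero. By (6), the same sum for $f_S$ equals $h^2\|a\|/64$. Therefore
$$\|f_S-F\|_\infty\ge h^2\|a\|/256\ge cI^{-3/2}\ge c\rho_m .\qquad∎$$

**Proof of Remark 4.3.** The functional $x\mapsto\frac12\sup_{t\le1/8}\|x'_t-x'_{t+1/8}\|$ is $1$-Lipschitz for the uniform norm. It vanishes at $x^{a,a,0}$ and is at least $h/\sqrt2\ge cd/m$ at $x^{-a,a,0}$, whereas $F$ takes the same value at both.

For $d=2$, replace $\|r'-r''\|$ by $\|r'-r''\|_1$ in the definition of $o$. The columns of the vector field are then Lipschitz from $\ell_1$ to $\ell_1$ with an absolute constant. The error bound above becomes $h^2\|a\|_1/256\ge c/m$. ∎

## C Proof of the risk bounds

### C.1 Proof of Proposition 5.3

Put $q=\rho_m/\eta\ge1$, and note that $1/\eta\le m^{3/2}q$. Fix a $\rho_m$-net of the ball of Lemma A.4(a) in $\mathbb R^m$, with at most $(Cm^{3/2})^m$ points. We give each $S\in\mathcal S_m(\Lambda)$ a label with four parts, and bound the logarithm of the number of choices for each.

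1. A list of at most $e^{C_1m}$ net points whose balls of radius $2\rho_m$ cover $R_S^D$. It exists by Proposition 4.2 and costs at most $e^{Cm}$.
2. The class of $\mathbf G$ on each listed ball, from Lemma A.1 with $a=m$, $b=md$ and $M=C\sqrt d$. This costs at most $e^{C_1m}m^2\big(Cmq+3(6q)^m\big)$.
3. The class of $\varphi$ on $B^d$, from the same lemma. This costs at most $m\big(Cmq+3(3/\eta)^d\big)$, where
$$(3/\eta)^d=(3q)^d(m/d)^{3d/2}\le(3q)^me^{3m/2}.$$
4. The nearest point to $\Phi$ in a fixed $\eta$-net of $\Lambda B^m$. This costs at most $Cm^2q$.

The total is at most $(Cq)^m$. Suppose that $S$ and $S'$ have the same label. Their vector fields are within $4\Lambda\eta$ on $R_S^D$, their initializations are within $4\Lambda\eta$ on $B^d$, and their readouts are within $2\eta$. Lemma A.4(a,c), with $\Pi$ the identity, gives $\|f_S^D-f_{S'}^D\|_\infty\le C\eta$. Choose one system for each label and replace it by an NCDE using Lemma A.4(d). ∎

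### C.2 Proof of Proposition 5.4

**Reaching a cube.** Take the recorder with $J=\lceil m/(d-1)\rceil\le3m/d$, and keep only the first $m-d$ scalar coordinates of $r$. This is a system in $\mathbb R^m$, since $r$ does not appear on the right side of (4). Let
$$s=\frac{h^2}{32\sqrt d},\qquad\mathcal Q=(\tfrac12,0,\dots,0)+[-s,s]^m .$$
To each point $v=(\tau,u,r)\in\mathcal Q$ we associate a path of $\mathcal X$ with four phases.

1. On $[0,\frac14]$, write the word $32r/h^2$, padded with zeros.
2. On $[\frac14,\frac38]$, move $x'$ to $8u$.
3. On $[\frac38,\frac78]$, increase $x^1$ to $\tau$.
4. On $[\frac78,1]$, increase $x^2$ at unit speed.

The state equals $v$ at time $\frac78$. It stays there in the last phase, because $\chi=0$ on $[\frac38,\infty)$.

**Attaching labels.** Let $\lambda=\gamma/(1-e^{-1/16})\le17\gamma\le\frac1{16}$. Take a maximal $2\lambda$-separated set $v_1,\dots,v_N$ in $\mathcal Q$, with associated paths $x^{(i)}$. The volume of $B^m$ is at most $(2\pi e/m)^{m/2}$, and $s\sqrt m\ge\rho_m/(32\cdot48^2)$. For a small enough absolute constant $c_0$,
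$$N\ge\Big(\frac{s\sqrt m}{\lambda\sqrt{2\pi e}}\Big)^m\ge(c_0\rho_m/\gamma)^m .$$

Define $S_\omega$ by reading out $\tau$ and replacing the first equation of (4) with
$$d\tau=dx^1+\beta_\omega(z)\,dx^2,\qquad\beta_\omega(z)=\tfrac12\max_i\ \omega_i\,(\lambda-\|z-v_i\|)_+ .$$
The squared Lipschitz constant is at most $\frac38+\frac14$, and $\beta_\omega$ vanishes where $\tau\le\frac38$. Hence $S_\omega\in\mathcal S_m(1)$.

The new term is inactive in phases 1 and 2, where $\tau\le\frac18$, and in phase 3, where $dx^2=0$. In phase 4 of $x^{(i)}$, only $\tau$ moves. Its displacement $\sigma$ solves $\dot\sigma=\frac12\omega_i(\lambda-\sigma)$ from $0$ and stays below $\lambda$, so no other bump is met. After time $\frac18$ it equals $\omega_i\lambda(1-e^{-1/16})=\omega_i\gamma$. Take $b_i$ to be the first coordinate of $v_i$. ∎

### C.3 Proof of Theorem 5.1

Let $C_\star\ge1$ be the constant of Proposition 5.3 for the class $\mathcal S_m(6\Lambda)$, and put $L=\log(2C_\star)$.

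**Upper bound.** Let $k=\lfloor\log n/(2L)\rfloor$. All losses are bounded by $C$, which settles the case $k<d$. Otherwise, apply Theorem 4.1(i) and Proposition 5.3 in dimension $k$, with $\eta=\rho_k$. Every $f_S^D$ is then within $C\rho_k$ of a fixed finite class whose log-cardinality is at most $C_\star^k\le\sqrt n$. By Hoeffding's inequality and a union bound, the expected supremum is at most
$$C\rho_k+Cn^{-1/4}\le C(d/\log n)^{3/2}.$$

**Lower bound.** Apply Proposition 5.4 with $m=\lceil\log n\rceil+1$ and $\gamma=c_0\rho_m/e$, so that $N\ge2n$. Let $(x,y)$ be uniform on the pairs $(x^{(i)},b_i)$. Given the sample, set $\omega_i=1$ exactly when $i$ was not drawn.

By Lemma A.4(b,d) and the hypothesis on $V(D)$, some NCDE $S\in\mathcal S_m(1)$ satisfies $\|f_S^D-f_{S_\omega}\|_\infty\le\gamma/8$. Its empirical risk is at most $\gamma/8$, and its expected risk is at least $\gamma/2-\gamma/8$. The gap is at least $\gamma/4\ge c(d/\log n)^{3/2}$. ∎

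### C.4 Proof of Theorem 5.2

Under Assumption 2, the total risk of a predictor $f$ is $\mathcal E(f)=\mathbb E_x\big(f(\mathbf x^D)-f^\star(x)\big)^2$.

**An oracle inequality.** Let $\mathcal F$ be a finite class of predictors bounded by $C$. The variable $U_f=(y-f)^2-(y-f^\star)^2$ is bounded by $C$, has mean $\mathcal E(f)$, and has second moment at most $C\mathcal E(f)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, its empirical mean is within $\mathcal E(f)/2+C(\log|\mathcal F|+t)/n$ of $\mathcal E(f)$ for all $f\in\mathcal F$. Integrating in $t$, the empirical risk minimizer satisfies
$$\mathbb E\,\mathcal E(\hat f)\le3\min_{f\in\mathcal F}\mathcal E(f)+C\,\frac{1+\log|\mathcal F|}n.\tag{7}$$

**Upper bound.** Keep $C_\star$ and $L$ from Appendix C.3, and let $k=\min\{p,\lfloor\log n/(2L)\rfloor\}\le m$. If $k<d$, then $\log n<2Ld$. The claimed rate is then bounded below by a constant, and the zero predictor suffices.

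Suppose that $k\ge d$. Then $k+2\le2k\le\log n/L$, so
$$\eta:=2C_\star\,\rho_k\,n^{-1/(k+2)}\le\rho_k .$$
Proposition 5.3 gives a set $\mathcal N\subset\mathcal S_k(6\Lambda)$ of NCDEs with $\log|\mathcal N|\le2^{-k}n^{k/(k+2)}$, and this upper bound is at least $1$. By Lemma A.4(b), together with Theorem 4.1(i) when $k<p$, some $S'\in\mathcal N$ satisfies
$$\|f_{S'}^D-f^\star\|_\infty\le C\big(\eta+V(D)+\rho_k\mathbf 1_{k<p}\big).$$
If $k<p$, then $k+2\ge\log n/(2L)$ and hence $\rho_k\le C\eta$. Since $2^{-k}\le C\rho_k^2$, inequality (7) gives
$$\mathbb E\,\mathcal E(\hat f)\le C\rho_k^2\,n^{-2/(k+2)}+CV(D)^2 .$$
Finally $k\le m\le Ck$, so we may replace $k$ by $m$.

**Lower bound: estimation term.** Apply Proposition 5.4 with $\gamma=c_0\rho_mn^{-1/(m+2)}$. Then $N\ge n^{m/(m+2)}\ge8n\gamma^2$. Draw $i$ uniformly, set $x=x^{(i)}$, and let $y=b_i\pm\frac12$ with probabilities $\frac12\pm\gamma\omega_i$. Assumption 2 holds with $f^\star=f_{S_\omega}$. We reveal the indices to the learner, which can only lower the minimax risk.

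We follow Assouad's argument. If $\omega$ and $\omega'$ differ only at $i$, the laws of the samples have Kullback–Leibler divergence at most $4n\gamma^2/N\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The mean squared error at $x^{(i)}$, averaged over these two hypotheses, is therefore at least $\frac{\gamma^2}4\cdot\frac14$. Averaging over $i$ and $\omega$ gives
$$\mathfrak M\ge\gamma^2/16=c\,\rho_m^2\,n^{-2/(m+2)}.$$

**Lower bound: sampling term.** Consider the area system $dz^1=dx^1$, $dz^2=z^1dx^2$, started at $0$, with output $z^2$. It belongs to $\mathcal S_2(1)$.

Let $x^+$ start at the origin and, on each interval $[t_k,t_{k+1}]$, run counterclockwise around a square of side $(t_{k+1}-t_k)/4$ in the first two coordinates. Let $x^-$ run clockwise. Both paths vanish on $D$, and their outputs are $\pm V(D)/16$. When $x$ is uniform on $\{x^+,x^-\}$, every predictor has total risk at least $V(D)^2/256$.

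The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
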